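# On the Integrality Gap of the Bisection Knapsack Walk Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimum bisection on the complete graph with $n$ nodes, unit node weights, non-negative edge costs and cluster capacity $F=\lceil\theta n\rceil$, where $\frac12<\theta<1$ is fixed. We study the relaxation given by the triangle inequalities and the bisection knapsack walk inequalities of Armbruster, Fügenschuh, Helmberg and Martin, with coefficients of both signs truncated. Its integrality gap is $\Theta(\log n)$ for $\theta\ge\frac35$, it is $\Theta(n)$ for $\frac47\le\theta<\frac35$, and it is infinite for $\theta<\frac47$ and large $n$. The lower bounds persist if one adds a complete description of the cut polytope and all capacity reductions from uncapacitated cluster weight polytopes, and then truncates every inequality implied by this system.

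**Keywords:** minimum bisection problem, bisection knapsack walk inequality, coefficient truncation, integrality gap

**MSC 2020:** 90C57

## 1 Introduction

Let $G=(V,E)$ be a graph on $n$ nodes with edge costs $w\ge0$, and let $F\ge n/2$ be an integer. A *bisection* divides $V$ into two clusters $S$ and $V\setminus S$ of at most $F$ nodes each. Its cost is that of the cut $\delta(S)$, the set of edges joining the clusters. Finding a cheapest bisection means minimizing $w^Ty$ over the *bisection cut polytope*

$$P_{\rm B}:=\operatorname{conv}\{\chi^{\delta(S)}:\ n-F\le|S|\le F\}.$$

Dropping the size restriction gives the *cut polytope* $P_{\rm C}$. The *integrality gap* of a relaxation $Q\supseteq P_{\rm B}$ is the least $\gamma$ such that $\min_{P_{\rm B}}w^Ty\le\gamma\min_Qw^Ty$ for all $w\ge0$. It is infinite if there is no such $\gamma$.

Ferreira et al. [7] introduced the knapsack tree inequalities. Armbruster, Fügenschuh, Helmberg and Martin [1] studied their truncated form and extended them by a parity argument to the bisection knapsack walk inequalities. They strengthened these further by capacity reductions, which come from cluster weight polytopes. Computational results are given in [2], and related formulations are compared in [12]. We ask how much these classes guarantee in the worst case, and how much could be gained by extending them.

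We know of no published answer. The closest results are the following. Spreading metrics can be rounded with loss $O(\log n)$ if the capacity may be exceeded [5]. Räcke [13] obtains the ratio $O(\log n)$ at the given capacity, by dynamic programming on trees. For covering problems, truncated coefficients are known to repair large gaps [4]. For exact balance, a gap close to $\frac54$ is known for sum-of-squares relaxations of linear degree [11].

We work on the complete graph, so missing edges are added at cost zero. For $F=\lceil\theta n\rceil$ with fixed $\theta$ and large $n$, we determine the gap of the triangle and truncated walk inequalities:

| capacity | $\frac12<\theta<\frac47$ | $\frac47\le\theta<\frac35$ | $\frac35\le\theta<1$ |
|---|---|---|---|
| integrality gap | $\infty$ | $\Theta(n)$ | $\Theta(\log n)$ |

The same table holds for a much stronger relaxation. It includes all of $P_{\rm C}$ and the uncapacitated cluster weight polytopes of all subgraphs, whereas [1] describes those of stars. It also allows inequalities to be added up before truncation. Thus further facets of these polytopes cannot change any entry.

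We also show what the threshold $\frac47$ depends on. It becomes $\frac35$ if negative coefficients are left untruncated, as they are in [1, Lemma 3]. Without the added edges, the gap can be infinite on trees for every $\frac12<\theta<\frac23$.

Section 2 defines the relaxations and states the main theorem. Section 3 classifies the partitions whose parts cannot be grouped into a bisection. Sections 4 and 5 prove the upper and lower bounds, and Section 6 treats other truncation rules.

We write $x(A)=\sum_{i\in A}x_i$ and $y_{vv}=0$. Unless stated otherwise, $G$ is complete.

## 2 Known valid inequalities and their truncation

Let $a^Tx\le a_0$ with $a\ge0$ be valid for the knapsack polytope, which for unit weights is $P_{\rm K}=\{x\in[0,1]^V:x(V)\le F\}$.

**Definition 1** (Walk inequalities [1]). Let $r\in V'\subseteq V$. For each $v\in V'$ choose an $r$–$v$ walk $P_v$ and a set $H_v\subseteq P_v$ of even size, counting edges with multiplicity. Put

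$$t_v(y):=1-\sum_{e\in P_v\setminus H_v}y_e-\sum_{e\in H_v}(1-y_e).$$

The *bisection knapsack walk inequality* is $\sum_{v\in V'}a_vt_v(y)\le a_0$. It is a *knapsack tree inequality* if the walks are the paths of a tree on $V'$ and all $H_v$ are empty.

Let further $V_1,\dots,V_p\subseteq V\setminus V'$ be disjoint, and let $\psi_i$ be affine functions with

$$\psi_i(\chi^{\delta(S)})\le\min\{a(V_i\cap S),\,a(V_i\setminus S)\}\quad\text{for all }S\subseteq V.\tag{1}$$

The corresponding *capacity reduced inequality* is

$$\sum_{v\in V'}a_vt_v(y)+\sum_{i=1}^p\psi_i(y)\le a_0.\tag{2}$$

In the *odd* variant all $H_v$ have odd size and the term for $r$ is omitted.

Every minorant that [1] derives from the cluster weight polytope of a subgraph on $V_i$ satisfies (1), provided $a(V_i)\le a_0$. This is the *uncapacitated* case, which is also assumed in the description for stars in [1, Theorem 47].

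**Definition 2** (Truncation). A *literal* is one of the functions $y_e$ and $1-y_e$. Any linear inequality can be written as $\sum_ec_e\ell_e(y)\ge\alpha$ with $c\ge0$ and one literal $\ell_e$ per edge. For $\alpha>0$ its *truncation* is

$$\sum_e\min\{c_e,\alpha\}\,\ell_e(y)\ge\alpha.$$

Inequalities with $\alpha\le0$ hold on $[0,1]^E$ and are ignored. For $Q\subseteq[0,1]^E$, let $Q^{\rm tr}$ be the set of $y\in[0,1]^E$ that satisfy the truncation of every inequality valid for $Q$.

Truncation preserves the $0/1$ solutions and strengthens the inequality on $[0,1]^E$. It is [1, Lemma 3], applied after complementing the variables with negative coefficients.

**Definition 3.** Let $P_{\rm W}$ be the set of $y\in[0,1]^E$ that satisfy the triangle inequalities

$$y_{uv}\le y_{ur}+y_{rv},\qquad y_{uv}+y_{ur}+y_{rv}\le2$$

and the truncations of all bisection knapsack walk inequalities for $x(V)\le F$. Further let

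$$P_0:=\Big\{y\in P_{\rm C}:\ n-F\le\sum_{v\in V}y_{rv}\le F\ \text{ for all }r\in V\Big\},\qquad P^*:=P_0^{\rm tr}.$$

Call a random cut *admissible* if, for every node $r$, both the cluster containing $r$ and the other cluster have expected size at most $F$. Then $P_0$ consists of the means of admissible random cuts.

**Proposition 4.** *All inequalities (2), even and odd, are valid for $P_0$. Hence their truncations hold on $P^*$, and $P_{\rm B}\subseteq P^*\subseteq P_{\rm W}$.*

*Proof.* Let $y$ be the mean of an admissible random cut $\delta(S)$, where $S$ is the cluster containing $r$. At a cut, $t_v=1$ if $H_v$ consists exactly of the cut edges of $P_v$, and $t_v\le0$ otherwise. By (1), the left-hand side of (2) is therefore at most $a(S)$, and at most $a(V\setminus S)$ in the odd variant. The means of $\chi^S$ and $\chi^{V\setminus S}$ lie in $P_{\rm K}$, so taking expectations gives (2). The inclusions follow because $P_{\rm B}\subseteq P_0$ and the triangle inequalities hold on $P_{\rm C}$. □

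**Theorem 5.** *Fix $\frac12<\theta<1$. Let $G$ be complete with unit node weights, let $n$ be sufficiently large, and let $F=\lceil\theta n\rceil$. The integrality gap of every relaxation $Q$ with $P^*\subseteq Q\subseteq P_{\rm W}$ is*

- *(a) $\Theta(\log n)$ if $\theta\ge\frac35$,*
- *(b) $\Theta(n)$ if $\frac47\le\theta<\frac35$,*
- *(c) infinite if $\theta<\frac47$.*

*The implied constants depend only on $\theta$.*

We prove the upper bounds for $P_{\rm W}$ and the lower bounds for $P^*$.

## 3 Blocked partitions

A partition of $V$ is *blocked* if its parts cannot be grouped into a bisection. A family of parts is *heavy* if it covers more than $F$ nodes. In a blocked partition, exactly one of a family and its complement is heavy. So a family that is not heavy covers fewer than $n-F$ nodes.

A part of a blocked partition is *essential* if it belongs to an inclusion-minimal heavy family. Such a part has more than $2F-n$ nodes. A family is heavy exactly when its essential members form a heavy family. The rule on complements therefore also holds among the essential parts alone.

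**Lemma 6.** *If $F\ge\frac47n$, the minimal heavy families of a blocked partition are of one of the following types:*

- *(i) a single part;*
- *(ii) all pairs among three parts;*
- *(iii) $\{A,B\}$, $\{A,C\}$, $\{A,D\}$ and $\{B,C,D\}$, for four parts $A,B,C,D$;*
- *(iv) all triples among five parts.*

*If $F\ge\frac35n$, only (i) and (ii) occur.*

These types are familiar as small constant-sum majority games [15].

*Proof.* Three essential parts cover more than $3(2F-n)\ge n-F$ nodes and thus form a heavy family. Heavy families intersect, so the number $q$ of essential parts is at most five. If $q=5$, every pair is the complement of a heavy triple, which gives (iv).

Let $q\le4$. If a single part is heavy, all heavy families contain it and we have (i). Otherwise $q\ge3$, and for $q=3$ taking complements gives (ii). For $q=4$ there are exactly three heavy pairs. They intersect pairwise, so they form a star or a triangle. A triangle would leave the fourth part inessential, and a star gives (iii).

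If $F\ge\frac35n$, then $2(2F-n)\ge n-F$. Any two essential parts then form a heavy family, which excludes (iii) and (iv). □

**Lemma 7.** *If a blocked partition $\mathcal P'$ refines $\mathcal P$, then each essential part of $\mathcal P$ contains an essential part of $\mathcal P'$.*

*Proof.* Let $X$ belong to the minimal heavy family $J$ of $\mathcal P$. The parts of $\mathcal P'$ inside members of $J$ form a heavy family. A minimal heavy subfamily must use a part inside $X$, because $J\setminus\{X\}$ is not heavy. □

## 4 Upper bounds for the walk relaxation

Let $T$ be a rooted tree on $F+\alpha$ nodes with $\alpha>0$, and let $T_e$ be the set of nodes below the edge $e$. The truncated knapsack tree inequality reads

$$\sum_{e\in T}\min\{|T_e|,\alpha\}\,y_e\ge\alpha.\tag{3}$$

We use the following consequence of the tree embedding theorem [6] and the removal of Steiner points [8]. *For every metric $y$ on $V$ and all $w\ge0$ there is a spanning tree $T$ of $G$ whose $u$–$v$ paths $P_{uv}$ satisfy*

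$$\sum_{uv\in E}w_{uv}\,y(P_{uv})\le O(\log n)\,w^Ty.\tag{4}$$

Zero distances are allowed, by perturbation. The transfer of cut costs to such a tree follows Räcke [13].

**Proposition 8.** *Let $F\ge\frac35n$, and let $y\in[0,1]^E$ satisfy the triangle inequalities and all inequalities (3). Then some bisection costs at most $O(\log n)\,w^Ty$.*

*Proof.* Take $T$ as in (4). For $e\in T$ let $\bar w_e$ be the cost of the cut between the two components of $T-e$. Then $L:=\sum_{e\in T}\bar w_ey_e$ is the left-hand side of (4). Any bisection formed from the components of $T-D$ costs at most $\bar w(D)$. We construct $D$ with $\bar w(D)\le72L$ such that the partition into components is not blocked.

Root $T$ anywhere and let $h(v)$ be the $y$-depth of $v$. For $\tau$ uniform in $[0,1)$, delete the edges $uv$ with $\lfloor24h(u)+\tau\rfloor\ne\lfloor24h(v)+\tau\rfloor$. An edge $e$ is deleted with probability at most $24y_e$, so some $\tau$ gives cost at most $24L$. Every remaining path has $y$-length at most $\frac1{12}$.

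Suppose the partition is blocked. Root each component $C$ at a centroid, so that the set $C_e$ below an edge $e$ has $|C_e|\le|C|/2$. In type (i), let $J$ consist of the heavy part. In type (ii), the second triangle inequality gives two essential parts whose roots satisfy $y_{rr'}\le\frac23$. Let $J$ consist of these two, and join their trees by $rr'$. In both cases $J$ covers $F+\alpha$ nodes for some $\alpha>0$. By (3), some $C\in J$ satisfies

$$\sum_{e\in T[C]}\min\{|C_e|,\alpha\}\,y_e\ge\frac\alpha6.\tag{5}$$

The left-hand side is at most the sum of the depths in $C$, hence at most $|C|/12$. Therefore $\alpha\le|C|/2$.

We detach subtrees from $C$ until at least $\alpha$ nodes are removed. Let $U$ be the set removed so far, with $|U|<\alpha$, and put $g_e=\min\{|C_e\setminus U|,\alpha\}$. By (5),

$$\sum_{e\in T[C]}g_ey_e\ \ge\ \frac\alpha6-\sum_{e\in T[C]}|C_e\cap U|\,y_e\ \ge\ \frac\alpha6-\frac{|U|}{12}\ \ge\ \frac\alpha{12}.$$

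So some edge has $g_e>0$ and $\bar w_e\le12Lg_e/\alpha$. Delete it and add $C_e$ to $U$. The chosen values $g_e$ sum to at most $2\alpha$, so this round costs at most $24L$. Afterwards every piece of $C$ has at most $|C|-\alpha$ nodes.

If the new partition is blocked, it has more essential parts than the old one. Otherwise, by Lemma 7, each old essential part would contain exactly one new essential part. Those inside the members of $J$ would form a heavy family, although they cover at most $F$ nodes. By Lemma 6 the number of essential parts is one or three, so at most two rounds occur. □

For $F<\frac35n$, type (iv) can appear. This is where the walk inequalities are needed.

**Lemma 9.** *Let $F\ge\frac47n$ and $y\in P_{\rm W}$. For a blocked partition, let $\lambda$ be the total $y$-length of minimum spanning trees of its essential parts.*

- *(a) In types (i)–(iii) we have $\lambda\ge\frac15$.*
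- *(b) In type (iv), $y_{uv}\le\frac12+\frac32\lambda$ whenever $u,v$ lie in different essential parts.*
- *(c) If $\lambda>0$, some essential part can be split into two non-empty sets such that the edges between them cost at most $2w^Ty/\lambda$.*

*Proof.* Pick one node in each member of a minimal heavy family, say $v_1,\dots,v_j$. Join the spanning trees of these parts by the edges $v_1v_i$. All coefficients in (3) are at most $\alpha$, so

$$y_{v_1v_2}+\dots+y_{v_1v_j}\ge1-\lambda.\tag{6}$$

(a) In type (i), (6) gives $\lambda\ge1$. In type (ii), it gives $3(1-\lambda)\le2$. In type (iii), choose nodes $a,b,c,d$ in $A,B,C,D$. Then $y_{ab},y_{ac},y_{ad}\ge1-\lambda$, and the second triangle inequality yields $y_{bc},y_{bd}\le2\lambda$. Now (6) for $\{B,C,D\}$ gives $4\lambda\ge1-\lambda$.

(b) Let the essential parts be $A,B,C,B',C'$, and choose nodes $r,u,v,u',v'$ in them, respectively. Put $m=\min\{|B|,|C|\}$ and $m'=\min\{|B'|,|C'|\}$. We form a walk inequality with root $r$, using the spanning trees inside the parts:

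- Reach all nodes of $A$, with $H=\emptyset$.
- Reach $m$ nodes of $B$ through $ru$, with $H=\emptyset$.
- Reach $m$ nodes of $C$ through $ru$ and $uv$, with $H=\{ru,uv\}$.
- Treat $B'$ and $C'$ in the same way, with $m',u',v'$.

The coefficients of $y_{ru}$ and $y_{ru'}$ cancel. What remains is

$$m(1-y_{uv})+m'(1-y_{u'v'})+\sum_ec_ey_e\ \ge\ |A|+m+m'-F,$$

where $c\ge0$ is supported on the spanning trees. The right-hand side is positive because all triples are heavy. The truncation therefore implies

$$y_{uv}+y_{u'v'}\le1+\lambda.$$

Given $u$ and $v$, apply (6) to the other three parts. It shows that we can name these parts and choose $u',v'$ so that $y_{u'v'}\ge(1-\lambda)/2$. This proves (b).

(c) This is the standard comparison of cuts with spanning trees. Let $\mu$ be the least cost of splitting an essential part. For an essential part $X$, let $q_X(\tau)$ be the number of components formed by the edges inside $X$ with $y_e\le\tau$. The edges between these components have $y_e>\tau$ and cost at least $\frac\mu2(q_X(\tau)-1)$. Kruskal's algorithm gives $\lambda=\sum_X\int_0^\infty(q_X(\tau)-1)\,d\tau$. Integrating yields $w^Ty\ge\mu\lambda/2$. □

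**Proposition 10.** *If $F\ge\frac47n$ and $y\in P_{\rm W}$, some bisection costs at most $18n\,w^Ty$.*

*Proof.* We split greedily, as is done for $k$-cuts in [14]. Start with the partition $\{V\}$ and apply Lemma 9(c) as long as it is blocked. We will see that $\lambda$ stays positive. The steps before the first time that $\lambda<\frac15$ cost at most $10n\,w^Ty$ in total.

If that time occurs, the partition then has type (iv). Let its essential parts be $X_1,\dots,X_5$, with $X_1$ largest. Each has $y$-diameter less than $\frac15$. Put $M=\sum_i|X_i|$ and $\Delta=M-\frac53F>0$.

By Lemmas 6 and 7, this and every later blocked partition has exactly five essential parts $X_i'\subseteq X_i$. Their total size $M'$ is at least $\frac53(F+1)$, and it decreases at every step. Hence $M-M'\le\Delta-\frac53$, and at most $\Delta$ steps remain.

Consider one of these steps, with current value $\lambda$, and let $r\in X_1'$. We have $y_{rv}\le\lambda$ on $X_1'$. By Lemma 9(b), $y_{rv}\le\frac12+\frac32\lambda$ on the other $X_i'$. On $X_i\setminus X_i'$ these bounds increase by at most $\frac15$. The knapsack tree inequality for the star with center $r$ on $X_1\cup\dots\cup X_5$ gives

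$$F\ \ge\ |X_1|+\frac{M-|X_1|}2-\frac32\lambda n-\frac\Delta5\ \ge\ \frac35M-\frac32\lambda n-\frac\Delta5\ =\ F+\frac25\Delta-\frac32\lambda n.$$

Thus $\lambda\ge4\Delta/(15n)$, and the remaining steps cost at most $\frac{15}2n\,w^Ty$ together. A bisection formed from the final parts costs no more than all the splits. □

## 5 Points that survive every truncation

The following criterion resembles the conditioning arguments of lift-and-project [3].

**Lemma 11.** *Let $Q\subseteq[0,1]^E$ and $y\in[0,1]^E$. Suppose that for every set $\Lambda$ of literals with $s:=\sum_{\ell\in\Lambda}\ell(y)<1$ there is a point $y'\in Q$ with*

$$\ell(y')=0\ \text{ for }\ell\in\Lambda,\qquad(1-s)\,\ell(y')\le\ell(y)\ \text{ for all literals }\ell.\tag{7}$$

*Then $y\in Q^{\rm tr}$.*

*Proof.* Let $\sum_ec_e\ell_e\ge\alpha>0$ be valid for $Q$, and let $\Lambda=\{\ell_e:c_e>\alpha\}$. At $y$, the truncated left-hand side equals $\alpha s+\sum_{\ell_e\notin\Lambda}c_e\ell_e(y)$. This is at least $\alpha$ if $s\ge1$. Otherwise it is at least $\alpha s+(1-s)\sum_ec_e\ell_e(y')\ge\alpha$. □

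If $y$ is the mean of a random cut, all literals of $\Lambda$ vanish with probability at least $1-s$. The mean conditioned on this event then satisfies (7), and only admissibility has to be checked.

In this section $F=\lceil\theta n\rceil$ and $n$ is large. The *value* of a literal is its value at $y$. The first example uses the classical obstruction of an odd number of equal items [10].

**Proposition 12.** *For $\frac12<\theta<\frac47$ the gap of $P^*$ is infinite.*

*Proof.* Let $m=2k+1$ be the largest odd integer below $1/(2\theta-1)$. Then $k\ge3$ and

$$\frac{k+3/4}m<\theta<\frac{k+1}m.$$

Divide $V$ into $m$ blocks whose sizes differ by at most one. Give cost $1$ to edges inside blocks and cost $0$ to all others. Any $k+1$ blocks exceed the capacity, so every bisection has positive cost.

Let $S$ be the union of $k$ uniformly chosen blocks, and let $y$ be the mean of $\chi^{\delta(S)}$. Then $w^Ty=0$. A distribution on such sets $S$ is admissible if each block lies in $S$ with probability in $[\frac14,\frac34]$. Indeed, both expected cluster sizes are then at most $(k+\frac34)n/m+m\le F$.

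Let $\Lambda$ have $s<1$. Its literals inside blocks vanish for every $S$. Between blocks, $y_e=(k+1)/m$ and $1-y_e=k/m>\frac13$. So $\Lambda$ contains at most two literals between blocks, and if it contains two, both have the form $1-y_e$. The conditional probabilities that a block lies in $S$ are as follows.

| condition | blocks involved | other blocks |
|---|---|---|
| none | – | $\frac k{2k+1}$ |
| two blocks together | $\frac{k-1}{2k}$ | $\frac{k^2-k+1}{k(2k-1)}$ |
| two blocks apart | $\frac12$ | $\frac{k-1}{2k-1}$ |
| one block apart from two others | $\frac k{2k-1}$ and $\frac{k-1}{2k-1}$ | between $\frac{k-2}{2k-2}$ and $\frac12$ |
| two disjoint pairs, each apart | $\frac12$ | $\frac{k-2}{2k-3}$ |

For $k\ge3$ all entries lie in $[\frac14,\frac34]$. Lemma 11 gives $y\in P^*$. □

For five blocks the last entry is zero, which reflects the inequality in Lemma 9(b). We get around this by enlarging one block and cutting it with probability $O(1/n)$.

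**Proposition 13.** *For $\frac47\le\theta<\frac35$ the gap of $P^*$ is $\Omega(n)$.*

*Proof.* Let $b=\lfloor F/3\rfloor+1$, so that $F<3b\le F+3$. Take blocks $X_1,\dots,X_4$ of size $b$ and a block $X_5$ of size $n-4b$. The bounds on $\theta$ give

$$|X_5|\le\tfrac54b,\qquad|X_5|-b=\Omega(n).$$

Edges inside $X_5$ cost $1$, edges inside the other blocks cost $n^2$, and all remaining edges cost $0$. A bisection that splits none of $X_1,\dots,X_4$ has two of them in each cluster. Each cluster then contains fewer than $b$ nodes of $X_5$, and hence more than $|X_5|-b$. So every bisection costs $\Omega(n^2)$.

Put $\eta=100/n$ and define $y$ by the following table.

| edge | $y_e$ |
|---|---|
| inside one of $X_1,\dots,X_4$ | $0$ |
| inside $X_5$ | $\eta$ |
| between two of $X_1,\dots,X_4$ | $1/2$ |
| between $X_5$ and another block | $2/3$ |

Then $w^Ty\le50n$. It remains to show $y\in P^*$.

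The point $y$ is the mean of the following random cut. With probability $\frac23$, take $S=X_5\cup X_i$ for a uniform $i\le4$. With probability $\frac13-2\eta$, place the five blocks by independent fair coins. With probability $2\eta$, place $X_1,\dots,X_4$ and the single nodes of $X_5$ by independent fair coins.

For $r\notin X_5$ the two expected cluster sizes are $\frac52b+\frac13|X_5|$ and $\frac32b+\frac23|X_5|$. For $r\in X_5$ they are at most $\frac43b+|X_5|$ and $\frac83b+100$. All four are at most $\frac{35}{12}b\le F$. So $y\in P_0$, and the same holds with $\eta$ replaced by $0$.

We will also use random *pair cuts*, in which $S$ is a union of two blocks. If each block is in the pair with probability in $[\frac13,\frac23]$, both expected cluster sizes are at most $\frac83b+\frac14b\le F$. All pair cuts in Cases 2–4 have this property and are therefore admissible.

Let $\Lambda$ have $s<1$. If $s=0$, take $y'=y$. Otherwise $s\ge\eta$.

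Suppose first that $\Lambda$ contains $1-y_e$ for an edge $e$ inside $X_5$. Then its other literals have value zero, and $1-s=\eta$. Take the cut of a bisection that keeps $X_1,\dots,X_4$ whole and halves $X_5$ so as to separate the ends of $e$. It satisfies (7).

We may now assume that all literals of $\Lambda$ inside blocks have the form $y_e$. Each $y'$ below is zero inside $X_1,\dots,X_4$ and at most $\eta$ inside $X_5$. Since $s\ge\eta$, the inequalities in (7) hold inside blocks. The literals between blocks, or *cross literals*, have values $\frac13$, $\frac12$ or $\frac23$. So $\Lambda$ contains at most two of them, and their inequalities in (7) are automatic if $s\ge\frac23$.

*Case 1: no cross literal.* Take $y$ with $\eta$ replaced by $0$.

*Case 2: one cross literal, requiring $X_i$ and $X_j$ to be together.* Choose the pair $\{i,j\}$ with probability $\frac25$, and each pair among the other three blocks with probability $\frac15$. If $5\in\{i,j\}$, then $s\ge\frac23$. Otherwise $s\ge\frac12$, and (7) only requires $y'_e\ge\frac13$ on the edges leaving $X_5$. These values are $\frac25$ and $\frac45$.

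*Case 3: there are cross literals, and all require the same $X_i$ and $X_j$ to be apart.* Form the pair from one of $i,j$ and one of the other three indices, uniformly. Then $y'$ is $1$ between $X_i$ and $X_j$, it is $\frac23$ among the other three blocks, and it is $\frac12$ on the remaining cross edges. If $5\notin\{i,j\}$, we conclude as in Case 2. Otherwise $s\ge\frac13$. It then suffices that $y'_e\ge\frac12$ on the edges leaving $X_5$ and $\frac14\le y'_e\le\frac34$ on the other cross edges. Both conditions hold.

*Case 4: two cross literals involving exactly three blocks.* Here $s\ge\frac23$, and at least one literal has value $\frac13$ and so requires two blocks to be apart. Hence $\Lambda$ is met by putting two specified blocks together and a third opposite them. Choose uniformly among three pairs: the first two blocks, or the third together with one of the two remaining blocks.

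*Case 5: two cross literals involving four blocks.* Again $s\ge\frac23$. After renaming, one literal requires a node of $X_5$ to be apart from $X_1$, and the other concerns $X_2$ and $X_3$. Let $Z$ consist of the nodes of $X_5$ on edges that occur in $\Lambda$. Then $|Z|\le2/\eta+2=n/50+2$.

If $X_2$ and $X_3$ must be together, put $S_0=X_5\cup X_4$ and $Y=X_2\cup X_3$. If they must be apart, put $S_0=X_5\cup X_2$ and $Y=X_3\cup X_4$. Choose

$$S=S_0,\qquad S=Y\cup X_5,\qquad S=Y\cup Z$$

with probabilities $1-\eta$, $\eta/2$ and $\eta/2$. All literals of $\Lambda$ vanish at these three cuts.

For admissibility, let $\sigma_r$ be the expected size of the cluster containing $r$. Note that $|S_0|=n-3b$ and $3b-\frac n2\ge\frac n{14}$. For $r\notin X_5\setminus Z$, the size of the cluster of $r$ averages to $(n\pm|Z|)/2$ over the last two cuts. Hence

$$\Big|\sigma_r-\frac n2\Big|\ \le\ 3b-\frac n2-\eta\Big(3b-\frac n2-\frac{|Z|}2\Big)\ \le\ 3b-\frac n2-3\ \le\ F-\frac n2.$$

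A node $r\in X_5\setminus Z$ lies in $S_0$, and in the last two cuts its cluster has at least $3b-|Z|\ge n/2$ nodes. So

$$n-F\ \le\ n-3b+\eta\,\frac n{14}\ \le\ \sigma_r\ \le\ n-3b+100\ \le\ F.$$

Thus $y'\in P_0$ in every case, and Lemma 11 applies. □

**Proposition 14.** *For $\frac35\le\theta<1$ the gap of $P^*$ is $\Omega(\log n)$.*

*Proof.* Put $d=\lfloor\frac12\log_2n\rfloor$, $\rho=e^{-d/16}$ and $g=\lfloor\rho n/250\rfloor$. Divide $F+g$ of the nodes as evenly as possible into groups $C_z$, $z\in\{0,1\}^d$. Let $D$ be the set of remaining nodes. For $Z\subseteq\{0,1\}^d$ put $S(Z)=D\cup\bigcup_{z\in Z}C_z$.

If $Z$ contains a fraction $\frac14-o(1)$ of the cube, the clusters have sizes $(\frac34\theta+o(1))n$ and $(1-\frac34\theta+o(1))n$. Both are at most $F-n/25$. For $Z=\emptyset$ both are at most $F+g$. Consequently:

$(*)$ The cut $\delta(S(Z))$ is admissible if $Z$ is such a set with probability at least $\rho/10$ and is empty otherwise.

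Let $Z$ be a uniformly chosen subcube of codimension two with probability $\rho$, and empty otherwise. Let $y$ be the mean cut. On each edge, call the literal that vanishes for $Z=\emptyset$ *small*. Its value is $0$ inside $D$ and inside groups, and $\rho/4$ between $D$ and a group. Between groups at Hamming distance $h$, it lies between $\rho h/(2d)$ and $\min\{\rho h/d,\rho/2\}$.

Let $\Lambda$ have $s<1$. If it contains a literal that is not small, conditioning forces $Z\ne\emptyset$. If $s\le\rho/2$, conditioning leaves $Z\neq\emptyset$ with probability at least $\rho/2$. In both cases $(*)$ applies.

Otherwise all literals of $\Lambda$ are small and $s>\rho/2$. At most $2d/\rho$ of them have positive value. Let $N$ index the groups met by their edges, so that $|N|\le4d/\rho$. With probability $1-\rho/10$ take $Z'=\emptyset$. With probability $\rho/10$, obtain $Z'$ from a random subcube of codimension two by deleting all points within distance $\tau$ of $N$, where $\tau$ is uniform in $[0,d/4]$.

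By Hoeffding's inequality, the deleted fraction of the cube is at most $|N|e^{-d/8}=o(1)$. So the mean cut $y'$ lies in $P_0$ by $(*)$, and all literals of $\Lambda$ vanish at $y'$. Between groups at distance $h$,

$$y'_e\le\frac\rho{10}\Big(\frac hd+\frac{4h}d\Big)=\frac{\rho h}{2d}\le y_e.$$

The other small literals do not increase either. All remaining literals have value at least $1-\rho/2>1-s$. This proves (7), so $y\in P^*$.

Give cost $n$ to the edges inside groups. For each edge $zz'$ of the cube, give cost $1$ to one edge between $C_z$ and $C_{z'}$. All other costs are zero. Then $w^Ty\le\rho2^{d-1}$.

A bisection that splits a group costs at least $n\ge\rho d2^d$. Any other bisection divides the cube, and each cluster contains at least $g$ nodes outside $D$. The smaller side is therefore a fraction $x\in[\rho/1000,\frac12]$ of the cube. By the edge-isoperimetric inequality [9], at least $2^dx\log_2(1/x)=\Omega(\rho d2^d)$ cube edges leave it. The gap is $\Omega(d)$. □

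*Proof of Theorem 5.* The gap of $Q$ lies between those of $P^*$ and $P_{\rm W}$. Part (a) follows from Propositions 8 and 14, part (b) from Propositions 10 and 13, and part (c) from Proposition 12. □

## 6 Weaker and stronger truncation rules

The proof of Lemma 9 uses edges between arbitrary parts and truncates complemented variables. Neither can be dispensed with. On the other hand, repeating the truncation a fixed number of times does not reach all capacities.

**Proposition 15.** *Fix $\theta>\frac12$, and let $F=\lceil\theta n\rceil$ with $n$ sufficiently large.*

- *(a) Suppose only the coefficients of literals $y_e$ are truncated in the definition of $P^*$. Then the gap is infinite for $\theta<\frac35$. In particular, this holds for the triangle and truncated knapsack tree inequalities.*
- *(b) For $\theta<\frac23$ there is a tree $G$ such that the truncations of all inequalities that are valid for $P_0$ and involve only edges of $G$ have infinite gap.*
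- *(c) For every $t$ there is $\theta_t>\frac12$ such that applying $Q\mapsto Q^{\rm tr}$ to $P_0$ a total of $t$ times leaves an infinite gap whenever $\theta<\theta_t$.*

*Proof.* Let $m=2k+1$ be the largest odd integer below $1/(2\theta-1)$.

(a) Use the construction of Proposition 12, now with $k\ge2$. In Lemma 11 only sets $\Lambda$ of literals $y_e$ arise. Such a set contains at most one literal between blocks. So only the first two rows of the table are needed, and their entries lie in $[\frac14,\frac34]$ for $k\ge2$.

(b) Here $m\ge3$ and $1/m^2<2\theta-1<1/m$. Let $G$ consist of $m$ paths of nearly equal size, each joined by one edge to a center. The edges at the center cost $0$ and all others cost $1$, so every bisection has positive cost.

Put $k$ uniformly chosen paths into $S$, and place the center by an independent fair coin. The mean $y$ has cost zero and equals $\frac12$ on the central edges. In Lemma 11 only literals on $G$ arise, so $\Lambda$ contains at most one central literal. Conditioning on it leaves the distribution of the paths unchanged. All expected cluster sizes are then at most $\frac n2(1+1/m^2)+O(m)\le F$.

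(c) Use the random cut of Proposition 12. For a consistent set $\Gamma$ of at most $2t$ literals between blocks, let $y^\Gamma$ be the mean conditioned on their vanishing. As $m\to\infty$, the memberships in $S$ of any $4t+2$ blocks tend to independent fair coins. For such coins, after conditioning on $\Gamma$, each block and each undetermined literal has mean $\frac12$.

So if $\theta$ is close enough to $\frac12$, all these conditional means lie in $(\frac13,\frac23)$. Then $y^\Gamma\in P_0$, and every $\Lambda$ whose values at $y^\Gamma$ sum to less than one contains at most two undetermined literals. By Lemma 11 and induction on $j$, the point $y^\Gamma$ survives $j$ rounds whenever $|\Gamma|\le2(t-j)$. Thus the zero-cost point $y^\emptyset$ survives $t$ rounds. □

**Remark 16.** The lower bounds concern capacity reductions that satisfy (1). They do not cover minorants that use the capacity restriction inside a subgraph with $a(V_i)>a_0$, the case raised in [1, Remark 48]. The upper bounds concern the strength of the inequalities. They assert nothing about separation and do not improve the approximation ratio of [13].
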